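# ON SEMI-INFINITE PROGRAMMING WITH A CONTINUUM OF SWITCHING CONSTRAINTS AND THE SWITCHING BOUNDARY CONTROL OF WAVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsmooth multiobjective semi-infinite programs with a switching constraint at almost every instant and a linear equality constraint in a Hilbert space. We introduce a constraint qualification that can hold when no surrogate problem is regular. Our main result concerns the wave equation on a smooth bounded domain of $\mathbb R^d$, $d\ge2$, without tangencies of infinite order. If two Dirichlet actuators together satisfy the geometric control condition in time $\tau_0$, then exact controllability holds in every time $\tau>5\tau_0$ with only one actuator active at each instant. In a disk, it can happen that no fixed schedule achieves this and that generic states need infinitely many switches. Under our qualification, a weak semicontinuity assumption and a Mangasarian-Fromovitz condition, we also derive S-stationary conditions with a sharp multiplier bound. If moreover the data are convex and the constant in the qualification is zero, these conditions are sufficient, and strong Wolfe and Mond-Weir duality holds.

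**Keywords.** Duality; Exact controllability; Multiobjective semi-infinite programming; Stationarity; Switching constraints; Wave equation.

**2020 Mathematics Subject Classification.** 90C34, 90C46, 93B05, 35L05.

## 1. INTRODUCTION

We consider the following program with a continuum of switching constraints:

$$\begin{cases}\min & f(x)=(f_1(x),\dots,f_m(x)),\quad x=(v,u_1,u_2)\in X,\\ \text{s.t.} & g_t(x)\le0,\ \forall t\in T,\\ & Lx=b,\\ & |u_1(s)|\,|u_2(s)|=0\ \text{ for a.e. } s\in I.\end{cases}\tag{1.1}$$

Here $T$ is a nonempty set, $I$ is a bounded interval, and $X=V\times L^2(I;U_1)\times L^2(I;U_2)$. The spaces $V,U_1,U_2,Y$ are real separable Hilbert spaces, and $L:X\to Y$ is bounded and linear. The feasible set is denoted by $\Pi$.

In applications, $u_1$ and $u_2$ are two actuators that must not work together, and $Lx=b$ prescribes the final state of an evolution equation. Discretization leads to finitely many switching constraints. For these, Mehlitz [1] introduced the usual stationarity notions, and Liang and Ye [2] obtained further optimality conditions and exact penalties. Jennane, Kalmoun and Lafhim [3] studied optimality and duality in the nonsmooth multiobjective semi-infinite case. They choose the vanishing factor of each product and impose a constraint qualification on the resulting *surrogate problem*. For the related complementarity constraints in Lebesgue spaces, Harder and Wachsmuth [4] showed that even linear surrogates may have no multipliers.

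For (1.1), feasibility is already an issue: if two actuators control a system, can they do so in turns? Gugat [5] treated a string controlled at its ends, one of the problems that motivate [3]. Zuazua [6] studied the general question and obtained positive answers for finite-dimensional systems and heat equations under additional assumptions. Chaves-Silva, Ervedoza and Souza [7] extended this to analytic semigroups under spectral hypotheses. The arguments of [6, 7] use analyticity in time and do not apply to waves. For waves with a prescribed schedule, see the geometric criterion in [8]. To our knowledge, the question was open for boundary control of waves in dimension $d\ge2$.

The main difficulty is that rapid switching does not average out. With a bounded control operator it has a vanishing effect on the state, which is the basis of relaxation methods and of the maximum principle [9, 10]. At a Dirichlet boundary it emits a wave whose norm does not tend to zero.

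In this paper, we use the fact that this wave leaves the boundary perpendicularly. A perpendicular ray visits the same points in its past as in its future. It is therefore caught if the first actuator works alone beforehand and the second works alone afterwards. This leads to the following results.

- On a smooth bounded domain without tangencies of infinite order, the geometric control condition in time $\tau_0$ for the union of two actuators implies exact controllability by switching controls in every time $\tau>5\tau_0$ (Theorem 4.1).
- For every horizon there are two actuators covering the unit circle for which no surrogate is exactly controllable (Theorem 4.2). Thus Theorem 4.1 cannot be obtained by fixing a partition.
- The underlying constraint qualification gives optimality conditions and duality for (1.1), under the further assumptions of Sections 5 and 6.

The paper is organized as follows. Section 2 collects notation and known results. Section 3 introduces the constraint qualification and proves feasibility. Section 4 treats the wave equation. Sections 5 and 6 deal with optimality conditions and duality, and Section 7 concludes.

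## 2. PRELIMINARIES

For $a,a'\in\mathbb R^m$, we write $a<a'$ if $a_j<a'_j$ for all $j$. A point $\bar x\in\Pi$ is a *(local) weak efficient solution* if no $x\in\Pi$ (in some norm neighbourhood of $\bar x$) satisfies $f(x)<f(\bar x)$. We denote Clarke's subdifferential by $\partial_C$ and his directional derivative of $g$ by $g^\circ$; see [11]. Put

$$P(x)=\int_I|u_1(s)|\,|u_2(s)|\,ds .$$

The switching constraint reads $P(x)=0$. This penalty is due to Clason, Rund and Kunisch [12], and its convex version appears in [13].

**Lemma 2.1.** *The function $P$ is Lipschitz on bounded sets and Clarke regular, and $\frac12\|\cdot\|^2+P$ is convex. If $P(\bar x)=0$, then*

$$\partial_CP(\bar x)=\{(0,\mu_1,\mu_2):\ |\mu_1|\le|\bar u_2|,\ |\mu_2|\le|\bar u_1|\ \text{a.e.}\}.$$

*Proof.* The first assertions follow from

$$\tfrac12\|x\|^2+P(x)=\tfrac12\|v\|^2+\tfrac12\int_I(|u_1|+|u_2|)^2ds .$$

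If $P(\bar x)=0$, dominated convergence shows that the derivative of $P$ at $\bar x$ in the direction $(h_0,h_1,h_2)$ is $\int_I(|\bar u_2||h_1|+|\bar u_1||h_2|)\,ds$. This is the support function of the stated closed convex set. □

From now on, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary. We assume that no line has contact of infinite order with $\partial\Omega$. This holds, for instance, if $\partial\Omega$ is analytic.

Let $E$ and $E_{-1}$ be the spaces of solutions of

$$\phi_{ss}-\Delta\phi=0\ \text{ in }\mathbb R\times\Omega,\qquad\phi=0\ \text{ on }\mathbb R\times\partial\Omega,$$

with data in $H_0^1\times L^2$ and $L^2\times H^{-1}$, respectively. We give them their conserved norms. The embedding $E\subset E_{-1}$ is compact. The map $\phi\mapsto\partial_\nu\phi$ is continuous from $E$ to $L^2_{loc}(\mathbb R\times\partial\Omega)$ by [14]. Since $\partial_s:E\to E_{-1}$ is an isomorphism, this map extends continuously from $E_{-1}$ to $H^{-1}_{loc}(\mathbb R\times\partial\Omega)$.

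A *ray* $\gamma:\mathbb R\to\overline\Omega$ is the unit-speed projection of a generalized bicharacteristic of Melrose and Sjöstrand [15]. Time translates and time reversals of rays are rays. Under our assumption, a ray is determined by its position and outgoing velocity at one instant. The *normal ray* at $(s_0,p)\in\mathbb R\times\partial\Omega$ is the ray that leaves $p$ at time $s_0$ along the inner normal.

A boundary point $(s,\gamma(s))$ is *nondiffractive* if the ray is transversal there, or if its tangent line has points outside $\overline\Omega$ arbitrarily near $\gamma(s)$. This notion is invariant under time reversal. We say that $\gamma$ *meets* an open set $\Sigma\subset\mathbb R\times\partial\Omega$ if it has a nondiffractive point in $\Sigma$.

**Definition 2.1** ([16])**.** An open set $\Gamma\subset\partial\Omega$ satisfies the *geometric control condition in time $\tau_0$* if every ray meets $(0,\tau_0)\times\Gamma$.

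We write $(\sigma,\xi)$ for the frequencies dual to time and to local coordinates on $\partial\Omega$. A distribution is *microlocally $L^2$* at a point and a direction if, after multiplication by a smooth cutoff that is nonzero at the point, its Fourier transform is square integrable on a cone around the direction.

**Theorem 2.1** ([15, 16])**.**

(a) *If $\Gamma$ satisfies the geometric control condition in time $\tau_0$ and $J$ is a bounded interval of length greater than $\tau_0$, then $\|\phi\|_E\le C\|\partial_\nu\phi\|_{L^2(J\times\Gamma)}$ for all $\phi\in E$.*

(b) *Let $\Sigma\subset\mathbb R\times\partial\Omega$ be open, and let $\phi\in E_{-1}$ satisfy $\partial_\nu\phi\in L^2(\Sigma)$. If the normal ray at $(s_0,p)$ meets $\Sigma$, then $\partial_\nu\phi$ is microlocally $L^2$ at $(s_0,p)$ in the directions $(\sigma,\xi)=(\pm1,0)$.*

Part (b) combines three standard facts. The lifting theorem of [16, Section 2] gives microlocal $H^1$ regularity at the nondiffractive point. This regularity propagates along generalized bicharacteristics [16, Section 3]. At a transversal reflection it gives microlocal $L^2$ regularity of the normal derivative; see also [17, Chapter 24].

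We also need the following consequence of the Gaussian beam construction.

**Lemma 2.2** ([18])**.** *Let $\gamma$ be a ray whose boundary points are all transversal reflections, and let $J$ be a bounded interval. There are $\phi_n\in E$ with $\|\phi_n\|_E=1$ such that $\partial_\nu\phi_n\to0$ in $L^2((J\times\partial\Omega)\setminus\mathcal O)$ for every neighbourhood $\mathcal O$ of the reflection points of $\gamma$.*

## 3. A CONSTRAINT QUALIFICATION AND FEASIBILITY

The next condition asks that the free variable $v$ can absorb the effect of rapid oscillations in time.

**Definition 3.1.** Let $\kappa\ge0$. The *oscillation constraint qualification* OCQ($\kappa$) holds if

(i) $L$ is onto;

(ii) for every $z\in L^2(I;U_1\times U_2)$ and every sequence $r_n\to0$ weakly$^*$ in $L^\infty(I)$, there are $v_n\in V$ such that
$$\|v_n\|\le\kappa\|r_nz\|\quad\text{and}\quad\|L(v_n,r_nz)\|\to0 .$$

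We may assume that $v_n\rightharpoonup0$. Indeed, project $v_n$ onto the orthogonal complement of $\ker L(\cdot,0)$. Since $r_nz\rightharpoonup0$, every weak cluster point then lies both in this kernel and in its orthogonal complement.

The proof below alternates chattering with small corrections. This idea is familiar from the theory of nonconvex differential inclusions; see, e.g., [19].

**Theorem 3.1.** *Assume OCQ($\kappa$). For every $x\in X$ there are $x_n\rightharpoonup x$ such that*

$$Lx_n=Lx,\qquad P(x_n)=0,\qquad\limsup_n\|x_n-x\|^2\le2(1+\kappa^2)P(x).\tag{3.1}$$

*In particular, there is $C$ such that for every $b\in Y$ the system $Lx=b$, $P(x)=0$ has a solution with $\|x\|\le C\|b\|$.*

*Proof.* Let $R$ be a bounded linear right inverse of $L$. We first prove (3.1) with $P(x_n)\to0$ in place of $P(x_n)=0$. With the convention $0/0=0$, put

$$a=|u_1|+|u_2|,\qquad\theta=|u_1|/a,\qquad e_i=u_i/|u_i|,\qquad z=(ae_1,-ae_2).$$

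Let $A_n$ be the set of $s\in I$ for which the fractional part of $ns$ is less than $\theta(s)$, and let $r_n=1_{A_n}-\theta$. Then $r_n\to0$ weakly$^*$. For simple $\theta$ this is periodic averaging, and the general case follows by approximating $\theta$ uniformly from above and below. We have

$$(u_1,u_2)+r_nz=(1_{A_n}ae_1,\ 1_{I\setminus A_n}ae_2),$$

which satisfies the switching constraint. Since $r_n^2=(1-2\theta)1_{A_n}+\theta^2$,

$$\|r_nz\|^2\le2\int_Ir_n^2a^2\,ds\longrightarrow2\int_I\theta(1-\theta)a^2\,ds=2P(x).$$

Take $v_n\rightharpoonup0$ from Definition 3.1 and set

$$x'_n=x+(v_n,r_nz)-RL(v_n,r_nz).$$

The last term tends to zero in norm. Hence $x'_n\rightharpoonup x$, $Lx'_n=Lx$, $P(x'_n)\to0$, and $x'_n$ satisfies the estimate in (3.1).

Now let $c=2\sqrt{1+\kappa^2}$ and let $x^0\in X$ be arbitrary. By the first step, we can choose successively $x^k$ such that

$$Lx^{k+1}=Lx^k,\qquad P(x^{k+1})\le\tfrac14P(x^k),\qquad\|x^{k+1}-x^k\|\le c\sqrt{P(x^k)} .$$

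If $P(x^k)=0$, we take $x^{k+1}=x^k$. The sequence converges in norm to a point $\hat x$ with

$$L\hat x=Lx^0,\qquad P(\hat x)=0,\qquad\|\hat x-x^0\|\le2c\sqrt{P(x^0)}.$$

Let $x_n$ be the point obtained from $x^0=x'_n$. Then $\|x_n-x_n'\|\to0$, which proves (3.1). For the last assertion, start from $x=Rb$ and use $P(x)\le\|x\|^2/2$. □

**Example 3.1.** Consider $y'=Ay+B_1u_1+B_2u_2$ in a Hilbert space $H$, where $A$ generates a $C_0$-semigroup $S$. Put $B=(B_1,B_2)$, $I=(0,\tau)$, $V=\{0\}$ and

$$Lu=\int_0^\tau S(\tau-s)Bu(s)\,ds .$$

Let $Y$ be the range of $L$ with the quotient norm. Then OCQ(0) holds in each of the following cases:

(a) $B$ is bounded and the system is exactly controllable in time $\tau$;

(b) the system is null controllable in every positive time, and either $B$ is bounded, or $S$ is analytic and $B$ is admissible.

Indeed, approximation by simple functions shows that $\int r_nh\,ds\to0$ in norm for every $h\in L^1(I;H)$. This proves (a), since the norms of $Y$ and $H$ are then equivalent.

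For (b), by density we may assume that $z$ vanishes on $(\tau-2\varepsilon,\tau)$. Then $y_n=\int r_n(s)S(\tau-\varepsilon-s)Bz(s)\,ds\to0$ in $H$. Null controllability in time $\varepsilon$ gives

$$\|L(r_nz)\|_Y=\|S(\varepsilon)y_n\|_Y\le C_\varepsilon\|y_n\|_H\to0 .$$

In both cases, every reachable state is therefore reachable by a switching control. Case (a) is close to the classical theory in [10]. Case (b) gives switching null controllability without the spectral hypotheses of [7].

For unbounded control operators, controllability alone is not enough, however long the horizon.

**Example 3.2.** Give $W=\{1,2\}^{\mathbb Z}$ the fair coin measure, and let $\varsigma$ be the left shift. Put $U_i=L^2(\{\omega\in W:\omega_0=i\})$. For $q\in(0,1)$ and $\omega\in W$, consider

$$y_s+y_q=0,\qquad y(s,0,\omega)=y(s,1,\varsigma\omega)+u_{\omega_0}(s)(\omega).$$

The free evolution is unitary on $L^2((0,1)\times W)$. The inflow can be prescribed, so the system is exactly controllable in time $1$. Starting from rest,

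$$y(\tau,q,\omega)=\sum_{0\le k<\tau-q}u_{\omega_k}(\tau-q-k)(\varsigma^k\omega).$$

For a switching control and almost every $q$, all terms vanish on a cylinder set of positive measure. Hence the constant state $1$ is never reached.

## 4. SWITCHING BOUNDARY CONTROL OF THE WAVE EQUATION

Let $\Gamma_1,\Gamma_2\subset\partial\Omega$ be open, put $U_i=L^2(\Gamma_i)$, and consider

$$y_{ss}-\Delta y=0\ \text{ in }(0,\tau)\times\Omega,\qquad y=1_{\Gamma_1}u_1+1_{\Gamma_2}u_2\ \text{ on }(0,\tau)\times\partial\Omega.\tag{4.1}$$

Solutions are defined by transposition, with states $(y,y_s)$ in $\mathcal H=L^2(\Omega)\times H^{-1}(\Omega)$; see [14]. By Green's formula, a control steers $\mathbf y_0$ to $\mathbf y_1$ if and only if

$$\sum_{i=1}^2\int_0^\tau\!\!\int_{\Gamma_i}u_i\,\partial_\nu\phi=\langle b,\phi\rangle_E\quad\forall\phi\in E,\tag{4.2}$$

where $b\in E$ depends linearly and boundedly on $(\mathbf y_0,\mathbf y_1)$. For $\mathbf y_1=0$, the map $\mathbf y_0\mapsto b$ is an isomorphism.

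### 4.1. Exact controllability

We can now state the main result.

**Theorem 4.1.** *Let $\Omega$ be as in Section 2. Assume that $\Gamma_1\cup\Gamma_2$ satisfies the geometric control condition in time $\tau_0$, and let $\tau>5\tau_0$. There is $C$ such that any $\mathbf y_0\in\mathcal H$ can be steered to any $\mathbf y_1\in\mathcal H$ in time $\tau$ by controls satisfying*

$$\|u_1(s)\|_{L^2(\Gamma_1)}\,\|u_2(s)\|_{L^2(\Gamma_2)}=0\quad\text{for a.e. }s\in(0,\tau)$$

*and $\|u_1\|_{L^2}+\|u_2\|_{L^2}\le C(\|\mathbf y_0\|_{\mathcal H}+\|\mathbf y_1\|_{\mathcal H})$.*

To prove it, put $\ell=\tau/5$, $\delta=(\ell-\tau_0)/2$ and

$$I=(2\ell,3\ell),\qquad I_\delta=(2\ell-\delta,3\ell+\delta),\qquad\Sigma=\big((0,2\ell)\times\Gamma_1\big)\cup\big((3\ell,5\ell)\times\Gamma_2\big).$$

We use only the first actuator before $I$ and only the second after $I$. These two pieces of the control form the free variable $v\in V=L^2(\Sigma)$. Then (4.2) becomes $Lx=b$, where $Y=E$ and

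$$\langle Lx,\phi\rangle_E=\int_\Sigma v\,\partial_\nu\phi+\sum_{i=1}^2\int_I\int_{\Gamma_i}u_i\,\partial_\nu\phi .\tag{4.3}$$

A general ray need not meet $\Sigma$, but the normal rays that we need do.

**Lemma 4.1.** *For every $(s_0,p)\in I_\delta\times\partial\Omega$, the normal ray $\gamma$ at $(s_0,p)$ meets $\Sigma$.*

*Proof.* By the law of reflection, the ray $s\mapsto\gamma(2s_0-s)$ also leaves $p$ at time $s_0$ along the inner normal. By uniqueness,

$$\gamma(s_0-h)=\gamma(s_0+h)\quad\forall h\in\mathbb R .$$

The interval $(\ell+\delta,2\ell-\delta)$ has length $\tau_0$. It therefore contains some $h$ for which $\gamma$ has a nondiffractive point over $\Gamma_1\cup\Gamma_2$ at time $s_0+h$. By symmetry, $\gamma$ has a nondiffractive point at the same place at time $s_0-h$. Moreover,

$$s_0-h\in(0,2\ell),\qquad s_0+h\in(3\ell,5\ell).$$

If this place belongs to $\Gamma_1$, the earlier visit lies in $\Sigma$. If it belongs to $\Gamma_2$, the later one does. □

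We next turn this into an estimate. Choose finitely many charts of $\partial\Omega$ and smooth real functions $\chi_l$, compactly supported in them, with $\sum_l\chi_l^2=1$. Let $J_l$ be the density of surface measure in the $l$-th chart. For a compactly supported distribution $w$ on $\mathbb R\times\partial\Omega$, let $\mathcal Fw$ be the vector of unitary Fourier transforms of $J_l^{1/2}\chi_lw$. Then $\mathcal F$ preserves $L^2$ inner products.

Fix $\vartheta\in C_c^\infty(I_\delta)$ with $\vartheta=1$ on $I$, and define the cones

$$C_k=\{(\sigma,\xi)\in\mathbb R\times\mathbb R^{d-1}:\ k|\xi|\le|\sigma|\},\qquad k=1,2,\dots$$

**Lemma 4.2.** *There are $k$ and $M$ such that, for all $\phi\in E$,*

$$\|\mathcal F(\vartheta\,\partial_\nu\phi)\|_{L^2(C_k)}\le M\big(\|\partial_\nu\phi\|_{L^2(\Sigma)}+\|\phi\|_{E_{-1}}\big).\tag{4.4}$$

*Proof.* Let $Z=\{\phi\in E_{-1}:\partial_\nu\phi\in L^2(\Sigma)\}$, normed by the sum in parentheses in (4.4). This space contains $E$. It is complete because $\phi\mapsto\partial_\nu\phi$ is continuous from $E_{-1}$ to $H^{-1}_{loc}$.

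Let $\phi\in Z$. By Lemma 4.1 and Theorem 2.1(b), the compactly supported distribution $\vartheta\,\partial_\nu\phi$ is microlocally $L^2$ at every point in the directions $(\pm1,0)$. A finite partition of unity shows that $\mathcal F(\vartheta\,\partial_\nu\phi)$ is square integrable on some $C_k$. Since the cones decrease, $Z$ is the union of the sets

$$Z_k=\{\phi\in Z:\ \|\mathcal F(\vartheta\,\partial_\nu\phi)\|_{L^2(C_k)}\le k\}.$$

These sets are convex and symmetric. They are closed by Fatou's lemma, since convergence in $Z$ implies pointwise convergence of the Fourier transforms. By Baire's theorem, some $Z_k$ has an interior point and hence contains a ball around the origin. This proves (4.4). □

**Proposition 4.1.** *Under the assumptions of Theorem 4.1, the operator (4.3) satisfies OCQ($\kappa$) with $\kappa=\sqrt2\,M$.*

*Proof.* Since $I$ has length $\ell>\tau_0$, Theorem 2.1(a) gives $\|\phi\|_E\le C\|L^*\phi\|$. Hence $L$ is onto.

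Let $z=(z_1,z_2)$ and $r_n$ be as in Definition 3.1. Put $w=1_{\Gamma_1}z_1+1_{\Gamma_2}z_2$ and $w_n=r_nw$, both extended by zero outside $I$. Then $w_n\rightharpoonup0$ and $\|w_n\|\le\sqrt2\|r_nz\|$. With $k$ from Lemma 4.2, we claim that

$$\|\mathcal Fw_n\|_{L^2(\mathbb R^d\setminus C_k)}\to0 .\tag{4.5}$$

For $N>0$, the complement of $C_k$ is contained in

$$\{|\xi|>N\}\cup\{|\xi|\le N,\ |\sigma|\le kN\}.$$

Since $r_n$ depends only on time, Plancherel's theorem in $s$ gives

$$\|\mathcal Fw_n\|_{L^2(|\xi|>N)}\le\|r_n\|_\infty\|\mathcal Fw\|_{L^2(|\xi|>N)} .$$

This tends to zero as $N\to\infty$, uniformly in $n$. The second set is bounded. On it, the functions $\mathcal Fw_n$ are uniformly bounded and tend to zero pointwise, because $w_n\rightharpoonup0$ with supports in a fixed compact set. Dominated convergence proves (4.5).

By the minimax theorem,

$$\varepsilon_n:=\min_{\|v\|\le\kappa\|r_nz\|}\|L(v,r_nz)\|_E=\max_{\|\phi\|_E\le1}\Big(\langle w_n,\partial_\nu\phi\rangle-\kappa\|r_nz\|\,\|\partial_\nu\phi\|_{L^2(\Sigma)}\Big).\tag{4.6}$$

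It remains to show that $\varepsilon_n\to0$. Let $\phi_n$ attain the maximum. Every subsequence has a further subsequence along which $\phi_n$ converges weakly to some $\phi$, and it suffices to argue along the latter.

Put $\psi_n=\phi_n-\phi$. The compact embedding gives $\|\psi_n\|_{E_{-1}}\to0$. Weak convergence gives

$$\|\partial_\nu\psi_n\|^2_{L^2(\Sigma)}=\|\partial_\nu\phi_n\|^2_{L^2(\Sigma)}-\|\partial_\nu\phi\|^2_{L^2(\Sigma)}+o(1).$$

Also, $\langle w_n,\partial_\nu\phi\rangle\to0$, and $\vartheta\,\partial_\nu\psi_n$ is bounded in $L^2$. Using (4.5) and then (4.4), we obtain

$$\begin{aligned}\langle w_n,\partial_\nu\phi_n\rangle&=\langle\mathcal Fw_n,\mathcal F(\vartheta\,\partial_\nu\psi_n)\rangle+o(1)\\&\le\|w_n\|\,\|\mathcal F(\vartheta\,\partial_\nu\psi_n)\|_{L^2(C_k)}+o(1)\\&\le\sqrt2\,M\,\|r_nz\|\,\|\partial_\nu\phi_n\|_{L^2(\Sigma)}+o(1).\end{aligned}$$

Inserting this into (4.6) gives $\varepsilon_n\to0$. □

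*Proof of Theorem 4.1.* By Proposition 4.1 and Theorem 3.1, there is $x$ with $Lx=b$, $P(x)=0$ and $\|x\|\le C\|b\|$. The corresponding control satisfies (4.2). It obeys the switching constraint on $I$ because $P(x)=0$, and outside $I$ by construction. □

### 4.2. All surrogate problems can be singular

A measurable partition $(B_1,B_2)$ of $(0,\tau)$ defines a surrogate problem, in which $u_i$ must vanish outside $B_i$. With finitely many linear switching constraints, solvability for every $b$ forces one surrogate to be solvable for every $b$, since a real vector space is not a finite union of proper subspaces. This principle fails for (4.1).

**Theorem 4.2.** *Let $\Omega$ be the unit disk and $\tau>0$. There are finite unions of open arcs $\Gamma_1,\Gamma_2$ with $\Gamma_1\cup\Gamma_2=\partial\Omega$ and the following properties.*

(i) *For every measurable partition $(B_1,B_2)$ of $(0,\tau)$, the states that its surrogate can bring to rest form a meagre subset of $\mathcal H$.*

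(ii) *The states that can be brought to rest in time $\tau$ with finitely many switches form a meagre subset of $\mathcal H$.*

(iii) *If $\tau>10$, every state can be brought to rest in time $\tau$ by a switching control.*

*Proof.* Let $c=2\sin\frac12$, and choose an integer $N\ge\tau/c$. To the words $\omega=(\omega_0,\dots,\omega_N)\in\{1,2\}^{N+1}$ assign distinct integer multiples $a_\omega$ of $N+1$. Let $\gamma_\omega$ be the ray that is reflected at time $kc$ at the point

$$p_{\omega,k}=(\cos(a_\omega+k),\ \sin(a_\omega+k)),\qquad k\in\mathbb Z .$$

Since $\pi$ is irrational, the points $p_{\omega,k}$ with $0\le k\le N$ are distinct. Take pairwise disjoint closed arcs centred at them. Let $\Gamma_i$ be the circle with the arcs around those $p_{\omega,k}$ with $\omega_k=i$ removed.

Then $\Gamma_1\cup\Gamma_2=\partial\Omega$. Chords have length at most $2$, and every boundary point of a ray is nondiffractive. So the geometric control condition holds for every $\tau_0>2$, and Theorem 4.1 gives (iii).

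Now let $B_1,B_2\subset(0,\tau)$ be measurable, possibly overlapping. Suppose that a word $\omega$ and a set $D\subset(0,c)$ of positive measure satisfy

$$(kc+D)\cap B_i=\emptyset\quad\text{whenever }0\le k\le N\text{ and }i\ne\omega_k .\tag{4.7}$$

We claim that controls with $u_i=0$ outside $B_i$ bring only a meagre set of states to rest. Otherwise the corresponding bounded operator has nonmeagre range and is onto. Hence

$$\|\phi\|_E^2\le C\sum_{i=1}^2\int_{B_i}\int_{\Gamma_i}|\partial_\nu\phi|^2\quad\forall\phi\in E .$$

Apply this to the time translates $\phi(\cdot-h)$ and average over $h\in D$. We get

$$\|\phi\|_E^2\le C\int_{\mathbb R\times\partial\Omega}\eta\,|\partial_\nu\phi|^2,\tag{4.8}$$

where

$$\eta(s,p)=\sum_{i=1}^2\eta_i(s)1_{\Gamma_i}(p),\qquad\eta_i(s)=\frac{|(s+D)\cap B_i|}{|D|}.$$

The functions $\eta_i$ are continuous and vanish outside $(-c,\tau)$. Let $0\le k\le N$. If $i\neq\omega_k$, then $\eta_i(kc)=0$ by (4.7). If $i=\omega_k$, then $1_{\Gamma_i}$ vanishes near $p_{\omega,k}$. Thus $\eta$ tends to zero at every reflection point of $\gamma_\omega$.

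The sequence from Lemma 2.2 has normal derivatives bounded in $L^2_{loc}$, so the right-hand side of (4.8) tends to zero along it. This contradiction proves the claim.

Let $(B_1,B_2)$ be a partition. For each $h\in(0,c)$, some word satisfies (4.7) with $\{h\}$ in place of $D$. There are finitely many words, so one of them works on a set $D$ of positive measure. This proves (i).

If the partition has finitely many switching times, $D$ can be taken to be an interval with rational endpoints. Enlarge $B_1$ and $B_2$ to the largest sets allowed by (4.7). They then depend only on $(\omega,D)$. There are countably many such pairs, and the claim applies to each of them. This proves (ii). □

## 5. S-STATIONARY CONDITIONS FOR WEAK EFFICIENT SOLUTIONS

We return to (1.1) and make the following assumption.

**(H)** We have $f_j=\varphi_j+\frac{\alpha_j}2\|\cdot\|^2$ with $\alpha_j\ge0$. The functions $\varphi_j$ and $g=\sup_{t\in T}g_t$ are real-valued, locally Lipschitz and weakly sequentially upper semicontinuous.

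For example, $f_j$ may be the sum of a function with Lipschitz gradient and a Lipschitz function of a compact linear image of $x$. For formulas that express $\partial_Cg$ through the functions $g_t$, see [11, Section 2.8].

Let $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$ and $\alpha_\lambda=\sum_j\lambda_j\alpha_j$. We call $\bar x\in\Pi$ *S-stationary with modulus $\rho$* if there are $\lambda\in\Lambda$, $\lambda^g\ge0$, $\lambda^h\in Y$ and $(0,\lambda^G,\lambda^H)\in X$ such that

$$\begin{gathered}0\in\sum_{j}\lambda_j\partial_Cf_j(\bar x)+\lambda^g\partial_Cg(\bar x)+L^*\lambda^h+(0,\lambda^G,\lambda^H),\qquad\lambda^gg(\bar x)=0,\\|\lambda^G|\le\rho\,\alpha_\lambda|\bar u_2|,\qquad|\lambda^H|\le\rho\,\alpha_\lambda|\bar u_1|\quad\text{a.e. on }I .\end{gathered}\tag{5.1}$$

Each switching multiplier then vanishes where its own factor is nonzero, and both vanish where $\bar u_1=0$ and $\bar u_2=0$. Thus (5.1) implies the pointwise forms of S-stationarity and M-stationarity from [1, 3].

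**Theorem 5.1.** *Assume (H) and OCQ($\kappa$). Let $\bar x$ be a local weak efficient solution of (1.1) such that*

$$g(\bar x)<0\quad\text{or}\quad g^\circ(\bar x;h)<0\ \text{ for some }h\in\ker L .\tag{5.2}$$

*Then $\bar x$ is S-stationary with modulus $1+\kappa^2$.*

*Proof.* Define

$$\Phi(x)=\max\Big\{g(x),\ \max_j\big[f_j(x)-f_j(\bar x)+(1+\kappa^2)\alpha_jP(x)\big]\Big\},$$

so that $\Phi(\bar x)=0$. We claim that $\bar x$ is a local minimizer of $\Phi$ on $\{Lx=b\}$.

Suppose that $Lx=b$ and $\Phi(x)<0$, and take $x_n$ from Theorem 3.1. Since $\|x_n\|^2=\|x\|^2+\|x_n-x\|^2+o(1)$, assumption (H) gives

$$\limsup_nf_j(x_n)\le f_j(x)+(1+\kappa^2)\alpha_jP(x)<f_j(\bar x),\qquad\limsup_ng(x_n)<0 .$$

Hence $x_n\in\Pi$ and $f(x_n)<f(\bar x)$ for large $n$. Moreover,

$$\limsup_n\|x_n-\bar x\|\le\|x-\bar x\|+\sqrt{2(1+\kappa^2)P(x)},$$

and the right-hand side tends to zero as $x\to\bar x$. For $x$ near $\bar x$, this contradicts local weak efficiency. The claim follows.

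Since $L$ is onto, the normal cone to $\{Lx=b\}$ is the range of $L^*$. Apply Clarke's rules for maxima and sums [11, Section 2.3], together with Lemma 2.1. We obtain (5.1) with $\rho=1+\kappa^2$ and nonnegative multipliers satisfying $\sum_j\lambda_j+\lambda^g=1$.

If $\lambda=0$, then $\lambda^G=0$, $\lambda^H=0$, $g(\bar x)=0$ and $0\in\partial_Cg(\bar x)+L^*\lambda^h$. This contradicts (5.2). We may therefore divide all multipliers by $\sum_j\lambda_j$. □

**Remark 5.1.** By Proposition 4.1, Theorem 5.1 applies to the wave equation with the operator (4.3), that is, when the active actuator is prescribed outside $I$. This includes the situation of Theorem 4.2 with $\tau>10$, where no surrogate has a surjective constraint operator.

The next example shows that the modulus cannot be improved.

**Example 5.1.** Let $I=(0,1)$, $V=L^2(I)$, $U_1=U_2=\mathbb R$, $m=1$, $f=\frac12\|\cdot\|^2$, $\alpha_1=1$ and $g=-1$. Put

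$$Lx=\Big(v-\tfrac{\kappa}{\sqrt2}(u_1-u_2),\ \int_Iu_1,\ \int_Iu_2\Big),\qquad b=(0,1,1).$$

OCQ($\kappa$) holds with $v_n=\kappa r_n(z_1-z_2)/\sqrt2$. On $\Pi$ we have

$$f(x)=\tfrac12\big(1+\tfrac{\kappa^2}2\big)\int_I(|u_1|+|u_2|)^2ds\ge2+\kappa^2,$$

with equality for $\bar u_1=2\cdot1_{(0,1/2)}$ and $\bar u_2=2\cdot1_{(1/2,1)}$. The inclusion in (5.1) implies that

$$\bar u_2-\tfrac{\kappa^2}2(\bar u_1-\bar u_2)+\lambda^H$$

is constant. As $\lambda^H=0$ on $(1/2,1)$, the constant is $2+\kappa^2$. Hence $\lambda^H=(1+\kappa^2)\bar u_1$ on $(0,1/2)$.

We turn to sufficiency. Put $\tilde f_j=f_j+\alpha_jP$ and $\tilde f=(\tilde f_1,\dots,\tilde f_m)$, so that $\tilde f=f$ on $\Pi$.

**Theorem 5.2.** *Assume (H), and let $\varphi_j$ and $g$ be convex. If $\bar x$ is S-stationary with modulus $1$, then it is a weak efficient solution of (1.1).*

*Proof.* By Lemma 2.1, $\tilde f_j$ is convex and $\partial_C\tilde f_j=\partial_Cf_j+\alpha_j\partial_CP$. Hence (5.1) with $\rho=1$ shows that $z=\bar x$ satisfies

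$$0\in\sum_j\lambda_j\partial_C\tilde f_j(z)+\lambda^g\partial_Cg(z)+L^*\lambda^h .\tag{5.3}$$

Any $z\in X$ satisfying (5.3) minimizes the convex function $\sum_j\lambda_j\tilde f_j+\Psi$, where

$$\Psi(x)=\lambda^gg(x)+\langle\lambda^h,Lx-b\rangle .$$

Since $\Psi\le0$ on $\Pi$, it follows that

$$\sum_j\lambda_jf_j(x)\ge\sum_j\lambda_j\tilde f_j(z)+\Psi(z)\quad\forall x\in\Pi .\tag{5.4}$$

For $z=\bar x$, the right-hand side is $\sum_j\lambda_jf_j(\bar x)$. This excludes $f(x)<f(\bar x)$. □

**Remark 5.2.** Under the assumptions of Theorem 5.2 together with OCQ(0) and (5.2), local weak efficiency, weak efficiency and S-stationarity with modulus $1$ are equivalent.

## 6. DUALITY

In this section we assume (H), with $\varphi_j$ and $g$ convex. The dual variables are $(z,\lambda,\lambda^g,\lambda^h)\in X\times\Lambda\times\mathbb R_+\times Y$. The Wolfe and Mond-Weir duals are

$$\text{(WP)}\qquad\max\ \tilde f(z)+\Psi(z)(1,\dots,1)\quad\text{s.t. (5.3)},$$

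$$\text{(MWP)}\qquad\max\ \tilde f(z)\quad\text{s.t. (5.3) and }\Psi(z)\ge0 .$$

Neither problem involves a partition of $I$.

**Theorem 6.1.** *(Weak duality) Let $x\in\Pi$, and let $d^*$ be the objective value of a feasible point of (WP) or (MWP). Then $f(x)<d^*$ does not hold.*

*Proof.* In both cases, (5.4) gives $\sum_j\lambda_jf_j(x)\ge\sum_j\lambda_jd^*_j$. □

**Theorem 6.2.** *(Strong duality) Assume OCQ(0), and let $\bar x$ be a local weak efficient solution of (1.1) satisfying (5.2). Then there are multipliers such that $(\bar x,\lambda,\lambda^g,\lambda^h)$ is a weak efficient solution of both (WP) and (MWP), with objective value $f(\bar x)$.*

*Proof.* Theorem 5.1 gives (5.1) with $\rho=1$, and hence (5.3) with $z=\bar x$. Since $\Psi(\bar x)=0$ and $\tilde f(\bar x)=f(\bar x)$, this point is feasible for both duals with value $f(\bar x)$. By Theorem 6.1, no dual value $d^*$ satisfies $f(\bar x)<d^*$. □

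**Remark 6.1.** OCQ(0) cannot be replaced by OCQ($\kappa$) with $\kappa>0$. In Example 5.1 the primal value is $2+\kappa^2$. The constant triple $x=(0,1,1)$ satisfies $Lx=b$ and $g(x)<0$, so every dual value is at most $\tilde f(x)=2$.

## 7. CONCLUSION

We introduced a constraint qualification for programs with a continuum of switching constraints. It requires that rapid oscillations can be absorbed, and it does not involve a surrogate problem. The time symmetry of normal rays verifies it for the wave equation with two Dirichlet actuators. On the domains of Section 2, the geometric control condition therefore gives exact controllability by switching controls in any time greater than $5\tau_0$, even when no fixed schedule does.

Three questions remain. We do not know whether the factor $5$ is optimal. The symmetry provides two visits to a point, so the proof does not cover three or more actuators. Finally, for waves we obtained stationarity only when the active actuator is prescribed outside the middle interval.
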